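\documentclass[11pt]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PH}{\mathrm{PH3}}

\title{A Short Analysis of \\ Parallel Online Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-copy algorithm for online bin packing builds $k$ packings of the same input and pays for the best one. Fekete, Grosse-Holz, Keldenich and Schmidt showed that $k$ copies of their algorithm \textsc{Predictive Harmonic}$_3$ (PH3) achieve an asymptotic competitive ratio that tends to $3/2$. Their main theorem bounds the ratio of one copy in terms of the error in its parameter.

We prove this theorem in full, with additive constant $5$ and without a case analysis, by subtracting one inequality from another. We also replace their iterative search for parameters by a formula: $k$ copies achieve an asymptotic ratio below $3/2+0.466/k$. The sharper values $1.5714$ for $k=6$ and $1.5406$ for $k=11$ follow from three numerical evaluations each. Finally, we determine exactly when the bound for one copy is tight, which corrects the original claim that it always is.
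\end{abstract}

\section{Introduction}

An online packing algorithm that receives many small items faces a dilemma. If it packs them densely, it has nothing to combine with items slightly larger than $1/2$ that may arrive later. If it leaves room for such items, they may never come. Several algorithms working in parallel can share this risk by leaving different amounts of room.

Fekete et al.~\cite{FGKS} turned this idea into the algorithm PH3. Its parameter $r$ is the share of the small items that is packed next to reserved space. Each input has a target value $\rho$ for this share, and the main theorem of~\cite{FGKS} bounds the competitive ratio in terms of $r$ and $\rho$. Their guarantees for parallel copies all rest on this theorem. In this paper, we give it a short, self-contained proof.

\subsection{Our Results}

Theorem~\ref{t:main} is the main theorem of Fekete et al.~\cite[Theorem~7]{FGKS}, for the same algorithm and all $r,\rho\in[0,1]$.\footnote{All references to~\cite{FGKS} are to the arXiv version of October 2019, where $r$ and $\rho$ are called $r_L$ and $r_L^*$.} The original proof, the only one we know of, takes several pages. It analyzes $\rho<1$ and $\rho=1$ separately, and splits the second case again according to whether large or medium items are more numerous.

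Our observation is that $\rho$ is defined by the \emph{minimum} of two quantities, while the optimum has a lower bound that contains their \emph{maximum}. When this lower bound is subtracted from the number of bins used, the identity $\min\{u,v\}+\max\{u,v\}=u+v$ leaves just the error term. All three cases are thereby handled by one line. The complete argument is Section~\ref{s:ratio}.

The step from one copy to $k$ copies becomes simpler as well. In~\cite{FGKS} it uses four derivatives, a piecewise recurrence and a binary search. We use one formula for the ratio on an interval of values of $\rho$. It yields the asymptotic ratios $33/19$, $1.5714$ and $1.5406$ for $k=1,6,11$, and the upper bound $\frac32+\frac{3\ln 12}{16k}$ for every $k$. The last bound confirms the rate $\frac32+O(1/k)$ suggested in the conclusion of~\cite{FGKS}.

Independently of these upper bounds, we show that Theorem~\ref{t:main} is asymptotically tight if and only if $2\rho\le 1+r$. In~\cite[Theorem~8]{FGKS}, tightness is stated without this condition.

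\subsection{Related Work on Online Bin Packing}

Packing items by size class goes back to algorithms such as \textsc{Harmonic} by Lee and Lee~\cite{LL}. For a single online algorithm, Balogh et al.\ proved an upper bound of $1.57829$~\cite{BBDELu} and a lower bound of $1.54278$~\cite{BBDELl} on the asymptotic competitive ratio. A recent preprint by Martin~\cite{Martin} reports an upper bound of $1.57822$.

\subsection{Related Work on Online Bin Packing with Advice}

Boyar et al.~\cite{BKLL} achieve the ratio $3/2$ with \textsc{ReserveCritical}, which is told the number of items in $(1/2,2/3]$ and reserves space for them. The two inequalities that we combine in Lemma~\ref{l:opt} already occur in the separate cases of their analysis, and again in~\cite{FGKS}. Checking such an inequality bin by bin, as we do, is the standard weighting technique. Angelopoulos et al.~\cite{ADKRR} approach $3/2$ with constant advice by their algorithm \textsc{RedBlue}, and approach $1.47012$ by a more involved algorithm. The effect of wrong advice on a related reservation scheme is studied in~\cite{ADJKR}.

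\subsection{Related Work on Parallel Online Algorithms}

Albers and Hellwig~\cite{AH} considered parallel solutions for makespan minimization. The work closest to ours is~\cite{FGKS}. We take from it the algorithm, the target value $\rho$, the elementary estimates for the bins of each type and for the volume of small items, the idea of covering $[0,1]$ by intervals, and the item sizes in the tight examples.

\section{Preliminaries}

\subsection{\boldmath $k$-Copy Online Algorithms}

We write $A(I)$ for the number of bins that an algorithm $A$ uses on the input $I$, and $\OPT(I)$ for the offline optimum. A \emph{$k$-copy algorithm} consists of online algorithms $A_1,\dots,A_k$, and its cost is $\min_i A_i(I)$. Its \emph{asymptotic competitive ratio} is
\[
\limsup_{n\to\infty}\ \sup\Bigl\{\tfrac1n\min_i A_i(I) \Bigm| \OPT(I)=n\Bigr\}.
\]
An online algorithm achieves the same ratio if it receives the index of the best copy as $\lceil\log_2k\rceil$ bits of advice.

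\subsection{Bin Packing}

Items with sizes in $(0,1]$ arrive one by one and are assigned irrevocably to bins of capacity~$1$. An item is \emph{small}, \emph{medium}, \emph{large} or \emph{extra large} if its size is in $(0,\frac13]$, $(\frac13,\frac12]$, $(\frac12,\frac23)$ or $[\frac23,1]$, respectively. \emph{Next Fit} keeps one bin open and replaces it by a new one whenever an item does not fit.

For a given input, let $m$, $\ell$ and $x$ be the numbers of medium, large and extra large items, and let $t$ be six times the total size of the small items. The \emph{target value} of the input is $\rho=\min\{\ell/t,1\}$, with $\rho=1$ if $t=0$. Thus
\begin{equation}\label{e:rho}
\rho t=\min\{\ell,t\}\le\ell
\qquad\text{and}\qquad
\max\{\ell,t\}=\ell+(1-\rho)t .
\end{equation}

\section{\textsc{Predictive Harmonic}$_3$}

We state the algorithm of~\cite{FGKS} together with the conventions on the order of bins that are used in its analysis there.

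\begin{algo}[PH3 with parameter $r$, where $0\le r\le1$]\normalfont
The algorithm maintains a sequence of \emph{L-bins}. Each consists of a reserved space of capacity $2/3$ and a \emph{sub-bin} of capacity $1/3$, and counts as used once it contains an item.
\begin{itemize}
\item Every extra large item gets its own bin, and medium items are packed in pairs.
\item The $j$-th large item goes into the reserved space of the $j$-th L-bin.
\item A small item is sent to the sub-bins if they hold less than $r$ times the total size of the earlier small items. Otherwise it is sent to separate \emph{S-bins}. The sub-bins, in order, and the S-bins are each filled by Next Fit.
\end{itemize}
\end{algo}

\subsection{Competitive Ratio}\label{s:ratio}

\begin{lemma}[Lower bound on OPT]\label{l:opt}
Every input satisfies $4x+3\ell+2m+\max\{\ell,t\}\le 6\,\OPT$.
\end{lemma}

\begin{proof}
Measuring volume in sixths gives $4x+3\ell+2m+t\le6$ for the contents of any one bin. This remains true with $\ell$ in place of $t$: a bin contains at most one large item, and since such an item is strictly larger than $1/2$, its presence forces the integer $4x+3\ell+2m$ below $6$. Now sum each of the two inequalities over an optimal packing.
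\end{proof}

\begin{theorem}\label{t:main}
Let $r\in[0,1]$. For every input, with $\delta=r-\rho$ and $g(\rho)=\max\{1+3\rho,\,6\rho\}$,
\[
\PH\le\left(\frac32+\frac32\cdot\frac{\max\{-\delta,3\delta\}}{g(\rho)}\right)\OPT+5 .
\]
\end{theorem}

Since $\frac{3}{2g(\rho)}=\min\bigl\{\frac1{4\rho},\frac3{6\rho+2}\bigr\}$, the factor is exactly that of~\cite[Theorem~7]{FGKS}.

\begin{proof}
Consider the volume in the sub-bins minus $r$ times the volume of the small items so far. This difference starts at $0$, rises only when negative, falls only when nonnegative, and moves by at most $1/3$ per item. So the sub-bins receive volume $rt/6$ and the S-bins receive $(1-r)t/6$, each up to an error of $1/3$.

Two consecutive nonempty sub-bins hold more than $1/3$ together, so at most $rt+3$ sub-bins, and hence at most $\max\{\ell,rt\}+3$ L-bins, are used. Each S-bin but the last holds more than $2/3$, so there are at most $(1-r)t/4+3/2$ of them. The other items use at most $x+(m+1)/2$ bins. In total,
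\begin{equation}\label{e:count}
4(\PH-5)\le 4x+2m+4\max\{\ell,rt\}+(1-r)t .
\end{equation}
Subtracting the bound of Lemma~\ref{l:opt} and using~\eqref{e:rho}, we get
\[
4(\PH-5)-6\,\OPT\ \le\ 4\max\{0,rt-\ell\}-\delta t\ \le\ \max\{-\delta,3\delta\}\,t .
\]
It remains to note that $g(\rho)\,t\le\max\{t+3\ell,\,6\ell\}\le6\,\OPT$, by volume and because no two large items share a bin.
\end{proof}

\subsection{Tightness}

Nothing in Section~\ref{s:parallel} depends on this subsection. We call Theorem~\ref{t:main} \emph{tight} for $(r,\rho)$ if $\PH/\OPT$ tends to its factor along a sequence of inputs with target value $\rho$ and $\OPT\to\infty$.

\begin{theorem}\label{t:tight}
For $r,\rho\in[0,1]$, Theorem~\ref{t:main} is tight if and only if $2\rho\le1+r$.
\end{theorem}

\begin{proof}
First let $2\rho\le1+r$, and write $g=g(\rho)$. Choose a large real $t$ such that $\ell=\rho t$ is an integer, and put $\eta=1/t$ and $a=1/6-\eta$. The destination of a small item is determined before it arrives. We can therefore feed the sub-bins with repetitions of the block $\langle a,3\eta\rangle$ and the S-bins with repetitions of $\langle 2a,a,a,12\eta\rangle$. We stop at total size $t/6$, shortening the last item if necessary. In both streams, the first item of a block does not fit on top of the preceding block. So PH3 uses $rt+O(1)$ sub-bins and $(1-r)t/4+O(1)$ S-bins, one per block. We append $\ell$ items of size $1/2+\eta/2$ and $m=\lfloor(g-1-3\rho)t/2\rfloor\le\ell$ items of size $1/3+\eta/2$. Then~\eqref{e:count} is an equality up to $O(1)$, that is,
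\[
4\,\PH=\bigl(g+\max\{-\delta,3\delta\}\bigr)t+O(1).
\]

It suffices to pack this input into $n+O(1)$ bins, where $n=\lceil gt/6\rceil\ge\ell$. The shortened item and the items $3\eta$ and $12\eta$ need $O(1)$ bins. Put the large items into $\ell$ out of $n$ bins, and divide the rest of each such bin into a \emph{wide} slot of size $1/3+\eta/2$ and a slot of size $a$. Divide each of the other $n-\ell$ bins into three wide slots of size $1/3$. The number $3n-2\ell$ of wide slots exceeds the number of medium items and items $2a$ by $(1+r-2\rho)t/4+O(1)$. So we can place the medium items next to large ones, and all but $O(1)$ items $2a$ into other wide slots. Finally, fill the free slots with items $a$, two per wide slot. Count an item $a$ as one unit, an item $2a$ or a medium item as two, and a large item as three. A completely filled bin then holds six units, and there are $t+2m+3\ell+O(1)=6n+O(1)$ units in total. Hence only $O(1)$ items are left over.

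Now let $2\rho>1+r$, so that $\delta<0$ and $g(\rho)=6\rho$. Suppose that the factor is approached by inputs with $n=\OPT\to\infty$. Then every estimate in the proof of Theorem~\ref{t:main} is an equality up to $o(n)$; we write $\approx$ for this. The last estimate gives $\rho t\approx\ell\approx n$, and hence $x\approx0$. Equality in Lemma~\ref{l:opt} gives $m\approx n-(1-\rho)t/2$. The number of S-bins is $N\approx(1-r)t/4$, so their volume is $\approx 2N/3$. As each but the last holds more than $2/3$, all but $o(n)$ of them hold at most $3/4$ and were closed by an item larger than $1/4$. The number of small or medium items larger than $1/4$ is therefore at least
\[
m+N-o(n)\approx n+(2\rho-1-r)\,t/4 .
\]
But a bin contains at most three such items, and at most one if it contains a large item. So their number is at most $\ell+3(n-\ell)\approx n$. This contradicts $t\approx n/\rho$.
\end{proof}

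The proof of~\cite[Theorem~8]{FGKS} assumes that every offline bin with a large and a medium item also receives an item $a$. For $2\rho>1+r$, there are too few of these items.

\section{Parallel \textsc{Predictive Harmonic}$_3$}\label{s:parallel}

\subsection{Competitive Ratio of One Copy}

For $0\le a<b\le1$, let
\[
e(a,b)=\frac{9(b-a)}{2g(a)+6g(b)} .
\]

\begin{lemma}[One copy per interval]\label{l:interval}
There is a parameter $r\in[a,b]$ such that $\PH\le\bigl(\frac32+e(a,b)\bigr)\OPT+5$ on all inputs with $\rho\in[a,b]$.
\end{lemma}

\begin{proof}
Write $e=e(a,b)$ and take $r=a+\frac29e\,g(a)=b-\frac23e\,g(b)$. Both $g(\rho)$ and $\rho/g(\rho)$ are nondecreasing. Hence the factor in Theorem~\ref{t:main} exceeds $3/2$ by
\begin{align*}
\frac92\cdot\frac{r-\rho}{g(\rho)}&\le\frac92\cdot\frac{r-a}{g(a)}=e &&\text{for }a\le\rho\le r,\\
\frac32\Bigl(1-\frac r\rho\Bigr)\frac{\rho}{g(\rho)}&\le\frac32\cdot\frac{b-r}{g(b)}=e &&\text{for }r\le\rho\le b.\qedhere
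\end{align*}
\end{proof}

For $[a,b]=[0,1]$, we obtain $r=1/19$ and the ratio $\frac32+\frac9{38}=\frac{33}{19}$ of~\cite{FGKS}.

\subsection{\boldmath Competitive Ratio of $k$ Copies}

\begin{theorem}\label{t:k}
For every $k\ge1$, there are $k$ copies of PH3 whose joint asymptotic competitive ratio is at most
\[
\frac32+\frac{3\ln12}{16k}<\frac32+\frac{0.466}{k}.
\]
Moreover, a ratio of at most $1.5714$ can be achieved for $k=6$, and of at most $1.5406$ for $k=11$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:interval}, it suffices to cover $[0,1]$ by $k$ intervals on which $e$ is small. We have $\int_0^1 1/g=\frac13\ln2+\frac16\ln3=\frac16\ln12$. Cut $[0,1]$ into $k$ intervals, over each of which $1/g$ has the integral $J=\frac{\ln12}{6k}$. For such an interval $[a,b]$, the Cauchy--Schwarz inequality and the convexity of $g$ give
\[
(b-a)^2\le J\int_a^b g\le J\,(b-a)\,\frac{g(a)+g(b)}2 .
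\]
As $g(a)\le g(b)$, it follows that $e(a,b)\le\frac{9(b-a)}{4(g(a)+g(b))}\le\frac98J=\frac{3\ln12}{16k}$.

For the two special values, we use geometric progressions. Let $p,q>1$ with $p^i\le2$ and $q^j\le3$. The points $(p^h-1)/3$ for $0\le h\le i$ bound $i$ intervals in $[0,\frac13]$, each with $e=\frac{3(p-1)}{2+6p}$. The points $q^{-h}$ for $0\le h\le j$ bound $j$ intervals in $[\frac13,1]$, each with $e=\frac{3(q-1)}{4+12q}$. One more interval $[a,b]\supseteq[(p^i-1)/3,\,q^{-j}]$ completes the cover. The following choices prove the claim; the last three columns are rounded up.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|r|lr|lr|c|ccc|}
\hline
$k$ & $p$ & $i$ & $q$ & $j$ & $[a,b]$ & $\frac{3(p-1)}{2+6p}$ & $e(a,b)$ & $\frac{3(q-1)}{4+12q}$\\
\hline
6 & 1.2221 & 3 & 1.533 & 2 & $[0.27508,\,0.42552]$ & 0.07140 & 0.07138 & 0.07140\\
11 & 1.1178 & 6 & 1.258 & 4 & $[0.31689,\,0.39928]$ & 0.04059 & 0.04058 & 0.04054\\
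\hline
\end{tabular}
\end{center}
\end{proof}

\subsection{Comparison to Earlier Bounds}

The general formula in Theorem~\ref{t:k} already gives the comparisons with single online algorithms made in~\cite{FGKS}. For $k=6$ it is below $1.5777$, and thus below the upper bounds of~\cite{BBDELu,Martin}. For $k=11$ it is below $1.5424$, and thus below the lower bound of~\cite{BBDELl}. In particular, four bits of advice beat every online algorithm without advice. The formula also implies every bound for PH3 in~\cite[Table~1]{FGKS}; Table~\ref{t:cmp} shows a selection.

\begin{table}[ht]
\centering
\begin{tabular}{|r|r|c|c|c|}
\hline
Bits & $k$ & \textsc{RedBlue} & PH3 in~\cite{FGKS} & Theorem~\ref{t:k}\\
\hline
4 & 16 & 3.3750 & 1.5305 & 1.5292\\
6 & 64 & 2.4375 & 1.5078 & 1.5073\\
8 & 256 & 1.9688 & 1.5020 & 1.5019\\
16 & 65536 & 1.5293 & 1.5001 & 1.5001\\
\hline
\end{tabular}
\caption{Upper bounds on the asymptotic competitive ratio, rounded up. The values for \textsc{RedBlue}~\cite{ADKRR} are those listed in~\cite{FGKS}.}
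\label{t:cmp}
\end{table}

\section{Conclusion}

The guarantee for PH3 is the difference between a count of its bins and one lower bound on the optimum. For $k$ copies, it leads to an explicit upper bound of $\frac32+O(1/k)$.

Two questions remain. What is the exact asymptotic ratio of one copy when $2\rho>1+r$? And is the constant $\frac{3\ln12}{16}$ best possible for PH3 as $k$ grows? The inputs in Theorem~\ref{t:tight} are tailored to one parameter $r$, so they do not by themselves give a lower bound for several copies.

\begin{thebibliography}{9}

\bibitem{AH}
S.~Albers and M.~Hellwig.
Online makespan minimization with parallel schedules.
\emph{Algorithmica}, 78(2), 2017.

\bibitem{ADJKR}
S.~Angelopoulos, C.~D\"urr, S.~Jin, S.~Kamali, and M.~Renault.
Online computation with untrusted advice.
arXiv:1905.05655, 2019.

\bibitem{ADKRR}
S.~Angelopoulos, C.~D\"urr, S.~Kamali, M.~Renault, and A.~Ros\'en.
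Online bin packing with advice of small size.
\emph{Theory of Computing Systems}, 2018. doi:10.1007/s00224-018-9862-5.

\bibitem{BBDELu}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin.
A new and improved algorithm for online bin packing.
In \emph{Proc.\ ESA}, pages 5:1--5:14, 2018.

\bibitem{BBDELl}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin.
A new lower bound for classic online bin packing.
\emph{Algorithmica}, 83, 2021.

\bibitem{BKLL}
J.~Boyar, S.~Kamali, K.~S. Larsen, and A.~L\'opez-Ortiz.
Online bin packing with advice.
\emph{Algorithmica}, 74(1):507--527, 2016.

\bibitem{FGKS}
S.~P. Fekete, J.~Grosse-Holz, P.~Keldenich, and A.~Schmidt.
Parallel online algorithms for the bin packing problem.
arXiv:1910.03249, 2019.

\bibitem{LL}
C.~C. Lee and D.~T. Lee.
A simple on-line bin-packing algorithm.
\emph{Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{Martin}
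K.~Martin.
Tightening the online bin packing gap from both sides, and the limits of the current methods.
arXiv:2610.32367, 2026.

\end{thebibliography}
\end{document}
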